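\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\FC}{\mathcal{F}_{\mathcal{C}}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xbf}{\mathbf{X}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\del}{del}

\begin{document}

\title{Extrapolation of relationally exchangeable structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the classes of networks that can be reconstructed, up to relabeling and a vanishing proportion of errors, from a random sample of their relations. For any class of structures built from relations of bounded size and closed under deleting and repeating relations, either every positive sampling fraction suffices, or no fraction below one suffices even when the generating distribution is known. The first alternative holds exactly when every large member of the class is close to a structure whose automorphism group has few orbits. Degrees are unrestricted, and a single procedure, which reports a valid bound on its own error, works whenever any procedure does.
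\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Suppose that $N$ animals have been caught and that $n$ of them, chosen at random, have been sorted into species. Good and Toulmin \cite{GT} showed how to predict the number of species in the whole catch when $N\leq2n$, and this range has since been extended to $N=o(n\log n)$ \cite{OSW,VV2}. Valiant and Valiant \cite{VV1,VV2} showed that the entire unlabeled list of species frequencies can be estimated from far fewer observations than there are species. Thus one percent of a large catch reveals the shape of the whole partition, although most species may never have been seen.

Now let the $N$ records be telephone calls. With the names of the callers removed they form a multigraph, and we may ask for the same kind of reconstruction: a multigraph which agrees with the true one, after relabeling vertices, in all but $o(N)$ calls. This is much more demanding. A sample of one percent breaks the sparse parts of the network into small fragments, and we must say how those fragments and the missing calls fit together. The question also arises when the records are lists of coauthors, routes, or ego networks.

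Crane and Dempsey \cite{CD} introduced \emph{relational exchangeability} as the common framework for such data; see \cite{CCB,CD2} for the case of edges. Extending Kingman's theorem for partitions \cite{Kingman}, they proved that every infinite relationally exchangeable structure is a mixture of laws $\varepsilon_f$. Under $\varepsilon_f$, relations are drawn independently from a distribution $f$, and certain of their vertices, called \emph{blips}, are replaced by new vertices at each draw. They proposed these laws as a class of nonparametric statistical models. Here we ask when a sample from such a model determines the larger structure from which it was taken.

Let $\Cc$ be any class of structures, with relations of bounded size, that is closed under deleting and repeating relations. We prove that the following are equivalent.
\begin{itemize}
\item Structures in $\Cc$ can be reconstructed from any fixed positive fraction of their relations.
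\item They can be reconstructed from some fraction below one by a statistician who is told $f$.
\item Two independent samples of size $N$ from the same $f$ are isomorphic up to $o(N)$ relations, uniformly in $f$.
\item An $f$ with $m$ atoms can be estimated, up to relabeling, from $o(m)$ observations.
\item Every structure of size $N$ in $\Cc$ can be changed in $o(N)$ relations so that its automorphism group has $o(N)$ orbits on relations.
\end{itemize}
The precise statement is Theorem \ref{thm:main}. The conditions hold for partitions and for planar networks with arbitrary degrees and multiplicities. They fail for graphs of maximum degree three and for paths of length two in a star. The reconstruction does not require knowledge of $\Cc$: Theorem \ref{thm:honest} gives one confidence set which is valid for all relationally exchangeable structures and shrinks on every class satisfying the conditions.

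Work on sampled networks has mostly concerned particular statistics, such as motif counts \cite{KW} or the number of unseen vertices \cite{Eriksson}. Apart from \cite{VV1,VV2}, the result closest to ours is that of Newman and Sohler \cite{NS}. They proved that a graph of bounded degree is nearly determined by its local statistics if it is hyperfinite, meaning that it can be cut into bounded pieces by removing few edges. Kusumoto and Yoshida \cite{KY} treat forests of unbounded degree. Both papers give sufficient conditions, and both allow the observer to explore the neighborhoods of chosen vertices. Our observer sees only a random sample, and our condition is necessary as well as sufficient. We borrow the greedy partition of Hassidim, Kelner, Nguyen and Onak \cite{HKNO} and the smoothed Good--Toulmin weights of Orlitsky, Suresh and Wu \cite{OSW}.

The proof rests on a finite counterpart of blips. We show that every structure consists of a part on which its automorphisms act in only exponentially many ways, together with pieces that are repeated many times on new vertices. If the first part is large, random fluctuations in the multiplicities cannot be undone by relabeling, and prediction fails. If it is negligible throughout the class, the pieces can be refined until they are repeated so often that their numbers can be read from a thin sample.

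\section{Relational extrapolation}

\subsection{Populations and bouquets}

Fix $r\geq1$ and a set $\Rc$ of finite structures, called \emph{relations}. Each $e\in\Rc$ has a nonempty domain $\dom e\subset\Nb$ of at most $r$ vertices. We assume that $\Rc$ is closed under relabeling by permutations $\rho$ of $\Nb$ and has finitely many isomorphism types. Singletons, directed edges, and sets, paths or rooted graphs on at most $r$ vertices are examples.

A \emph{population} is a finite family $x=(x_i)$ in $\Rc$. Its relations are counted with multiplicity, both in its size $|x|$ and in the degree of a vertex. We write $x(e)$ for the multiplicity of $e$, $\supp x$ for the set of distinct relations, and $\dom x$ for the set of vertices. An \emph{automorphism} is a permutation of $\dom x$ that preserves all multiplicities. For finitely supported $x,y:\Rc\to[0,\infty)$ and finite $H\subset\Nb$, put
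\[
d_H(x,y):=\min_{\rho}\sum_{e\in\Rc}|x(e)-y(\rho e)|,
\]
where $\rho$ ranges over permutations fixing $H$ pointwise. Each $d_H$ is a pseudometric. Our loss function is $d:=d_\emptyset$.

A \emph{class} is a set $\Cc$ of populations such that $y\in\Cc$ whenever $\supp y\subseteq\rho(\supp x)$ for some $x\in\Cc$ and some $\rho$. Closure under repetition is natural here, since under $\varepsilon_f$ a relation without blips that appears once appears infinitely often.

Following \cite{CD}, a random sequence $\Xbf=(X_1,\ldots,X_N)$, taken up to relabeling of vertices, is \emph{relationally exchangeable} if its law is invariant under permutations of the indices. Equivalently, it is a random population listed in uniformly random order. We write $\Xbf_{[n]}$ for the first $n$ relations. A \emph{predictor} is a possibly randomized function of $\Xbf_{[n]}$, observed without vertex names, whose value is a finitely supported nonnegative function on $\Rc$. We let $\FC$ be the set of $f$ for which all finite samples from $\varepsilon_f$ lie in $\Cc$ almost surely. It contains $x/|x|$ for each nonempty $x\in\Cc$; for this $f$, which has no blips, $\varepsilon_f$ is sampling from $x$ with replacement.

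A family of relations is \emph{connected outside $H$} if any two members are joined by a sequence of members in which consecutive ones share a vertex outside $H$. The maximal such subfamilies of $x$ are its \emph{$H$-components}. The vertices of a component that lie in $H$ form its \emph{kernel}. Its other vertices occur in no other component, and we call them its \emph{blips}. Components $P$ and $P'$ are \emph{twins} if $d_H(P,P')=0$; each component counts as its own twin. A relation with domain inside $H$ is a component by itself, and its twins are its repetitions.

\begin{defn}[Bouquet]
Let $\varphi:\Nb\to[1,\infty)$. A population is a \emph{$\varphi$-bouquet with hubs $H$} if each of its $H$-components $P$ has at least $\varphi(|P|)$ twins. We write $\del_\varphi(x)$ for the least number of relations whose deletion from $x$ leaves a $\varphi$-bouquet for some $H$.
\end{defn}

If each component is regarded as one compound relation, a bouquet is what the blip construction of \cite{CD} produces from a list in which every entry is repeated many times.

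\begin{rmk}[Conventions]
Constants may depend on $\Rc$. Estimates $o(|x|)$ are uniform over $x\in\Cc$ as $|x|\to\infty$. A quantity is \emph{elementary} in some parameters if it is bounded by an exponential tower of fixed height in their sum. Sums, products, powers and compositions preserve this property.
\end{rmk}

With $\varphi_L(k):=L2^{\sqrt k}$, all of our implications pass through the condition
\begin{equation}\label{eq:star}
\del_{\varphi_L}(x)=o(|x|)\quad\text{on $\Cc$, for every $L\geq1$.}
\end{equation}
We first show that \eqref{eq:star} is necessary for prediction, then strengthen it, and then construct the predictor. The theorem follows in Section \ref{section:theorem}.

\subsection{Rigidity}

The first lemma says that repeated components are the only source of superexponentially many automorphisms. Its proof uses a path argument of the kind introduced by Gy\'arf\'as \cite{Gyarfas}.

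\begin{lemma}\label{lemma:core}
For every $L\geq1$ there is a constant $C\geq1$ such that every population $x$ has a set $H\subseteq\dom x$ with the following properties.
\begin{itemize}
\item[(i)] Every $H$-component $P$ that has a blip has at least $\varphi_L(|P|)$ twins.
\item[(ii)] The automorphisms of $x$ have at most $C^{|x|}$ distinct restrictions to $H$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $H=\emptyset$. While some component $P$, of size $k$, violates (i), enlarge $H$ as follows. Let $w_1$ be a blip of $P$. Given $w_1,\ldots,w_i$, suppose that $P$ contains an $(H\cup\{w_1,\ldots,w_i\})$-component $P_i$ which has a blip and more than $k/2$ relations. Such a component is unique and lies in $P_{i-1}$, where $P_0=P$. Since $w_i$ is a blip of the connected family $P_{i-1}$, some relation of $P_i$ contains $w_i$. Every relation of $P_i$ contains a blip of $P_i$, so we may choose such a blip $w_{i+1}$ in a common relation with $w_i$. When no $P_i$ exists, add the chosen vertices to $H$. As $H$ grows at each step, we eventually obtain (i).

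Let $\Gamma_H$ be the group of automorphisms fixing $H$ pointwise. In the step above, the index of the new group in the old is the number of images of $(w_1,w_2,\ldots)$ under the old $\Gamma_H$. The image of $w_1$ lies in a twin of $P$, and the image of $w_{i+1}$ shares a relation with that of $w_i$. The index is therefore at most
\[
rk\,\varphi_L(k)\prod_i r\deg w_i.
\]
No vertex is chosen twice and $r\deg w\leq2^{r\deg w}$, so over all steps the products contribute at most $2^{r^2|x|}$. Divide the logarithm of $rk\varphi_L(k)$ equally among the relations of $P$. Each receives $O_L(k^{-1/2})$. The sizes of the successive components treated that contain a given relation fall by a factor of at least two, so that relation receives $O_L(1)$ in total. The final $\Gamma_H$ thus has index at most $C^{|x|}$ in $\Gamma_\emptyset$, which is (ii).
\end{proof}

\begin{prop}\label{prop:necessary}
Each of the following implies \eqref{eq:star}.
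\begin{itemize}
\item[(i)] For some $p\in(0,1)$ there are predictors $\widehat X$ based on $\Xbf_{[\lfloor pN\rfloor]}$, allowed to depend on $f$, such that $\sup_{f\in\FC}\Eb_f\,d(\widehat X,\Xbf_{[N]})=o(N)$.
\item[(ii)] Every $x\in\Cc$ is within distance $o(|x|)$ of a population $y$ whose automorphism group has $o(|x|)$ orbits on $\supp y$.
\end{itemize}
\end{prop}

\begin{proof}
If \eqref{eq:star} fails, there are $L$, $\epsilon\in(0,1/2)$, and populations $x\in\Cc$ of arbitrarily large size $M$ with $\del_{\varphi_L}(x)>2\epsilon M$. Put $E=\supp x$ and $\beta=\epsilon/(2L)$. We begin by counting the permutations $\rho$ with
\begin{equation}\label{eq:near}
\sum_e|x(e)-x(\rho e)|\leq\epsilon M.
\end{equation}
For such a $\rho$, the subpopulation $x'(e)=\min\{x(e),x(\rho e)\}$ has size at least $(1-\epsilon)M$. Let $H=H(x')$ be given by Lemma \ref{lemma:core}. The components $P$ of $x'$ with at least $\varphi_L(|P|)$ twins form a bouquet, whose size is less than $(1-2\epsilon)M$. Hence more than $\epsilon M$ relations of $x'$ lie inside $H$ and have multiplicity less than $2L$. The set $B$ of distinct relations of $x'$ inside $H$ therefore has at least $\beta M$ elements.

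Both $x'$ and its image under $\rho$ are subpopulations of $x$, so there are at most $4^M$ choices for the pair. The pair determines $\rho$ on $\dom x'$ up to an automorphism of $x'$, leaving at most $C^M$ possibilities for its restriction to $B$. Let $\Theta$ consist of all restrictions of the resulting injections $B\to E$ to subsets of size at least $\beta M/2$. Then $|\Theta|\leq(8C)^M$, and we have shown:
\begin{quote}
If $\rho$ satisfies \eqref{eq:near} and at most $\beta M/2$ elements of $E$ are declared exceptional, then $\rho$ extends some $\theta\in\Theta$ whose domain has no exceptional element.
\end{quote}
Below, $q$ is a large integer, fixed before we let $M\to\infty$.

Assume (i). Take $f=x/M$, $N=qM$ and $n=\lfloor pN\rfloor$. Let $u$ count the first $n$ draws, and let $v,v'$ count two independent continuations of length $N-n$. The same prediction serves for both, so $y=u+v$ and $y'=u+v'$ satisfy $\Eb\,d(y,y')=o(M)$. This remains true if the length of $v$ is made Poisson with mean $N-n$, which changes at most $\sqrt N$ relations on average. The $v(e)$, $e\in E$, are now independent Poisson variables with means at least $(1-p)q$. Moreover
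\[
\Eb\|y-qx\|_1\leq\sum_e\sqrt{qx(e)}\leq\sqrt q\,M,
\]
and likewise for $y'$. For large $M$, with probability at least $1/3$, both norms are at most $4\sqrt qM$ and $d(y,y')\leq\beta M/2$. If $8\sqrt q+1\leq\epsilon q$, a permutation attaining $d(y,y')$ then satisfies \eqref{eq:near}. Consequently some $\theta\in\Theta$ has $y(e)=y'(\theta e)$ throughout its domain.

Given $u$ and $v'$, this event prescribes at least $\beta M/2$ of the $v(e)$ for each $\theta$. A Poisson law with mean $\lambda$ has no atom larger than $\lambda^{-1/2}$. Thus
\[
1/3\leq(8C)^M\bigl((1-p)q\bigr)^{-\beta M/4},
\]
which is false for large $q$.

Assume (ii). Put $y(e)=qx(e)+\chi(e)$ for $e\in E$, with the $\chi(e)$ independent and uniform on $\{0,\ldots,q-1\}$. Every outcome $y$ is in $\Cc$ and has size between $qM$ and $2qM$. Choose $y'$ with $\|y-y'\|_1=o(M)$ and with $o(M)$ orbits. By Burnside's lemma, some automorphism $\rho$ of $y'$ fixes only $o(M)$ elements of $\supp y'$. Extended by the identity, it fixes $o(M)$ elements of $E$, and $\sum_e|y(e)-y(\rho e)|=o(M)$. Since $x=\lfloor y/q\rfloor$, it satisfies \eqref{eq:near} for large $M$.

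So for every outcome there is a $\theta\in\Theta$ without fixed points such that $\chi(e)=\chi(\theta e)$ throughout its domain. For a given $\theta$ these equations are arranged in disjoint paths and cycles, and at least half of them form a forest. Hence $1\leq(8C)^Mq^{-\beta M/4}$, again false for large $q$.
\end{proof}

\subsection{Refinement}

The predictor will need far more than $2^{\sqrt k}$ twins for a component of size $k$. We obtain them by applying \eqref{eq:star} inside the components.

\begin{lemma}\label{lemma:step}
Assume \eqref{eq:star}, and fix $L\geq1$ and $\delta>0$. The following holds for all large $k$. If $y\in\Cc$ consists of $k$ twin $H$-components of size $k$, then deleting at most $\delta|y|$ relations leaves a $\varphi_L$-bouquet whose hubs $H'$ satisfy $H\subseteq H'\subseteq H\cup\dom y$ and whose components have size at most $(2\log_2k)^2$.
\end{lemma}

\begin{proof}
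Deleting $a=o(k^2)$ relations gives a $\varphi_{2L}$-bouquet with hubs $H''\subseteq\dom y$. A component of size $s$ has $2^{\sqrt s}\leq k^2$, so $s\leq(2\log_2k)^2\leq k/2$. A vertex of $H\cap\dom y$ has degree at least $k$ in $y$. If it has become a blip, it has lost at least $k/2$ relations. There are at most $2ra/k$ such vertices, and their components contain at most $ra$ relations. Delete these components, and then delete every twin class that has lost more than half its members, at a further cost of at most $ra$. No remaining blip lies in $H$, so we may take $H'=H\cup H''$.
\end{proof}

\begin{prop}\label{prop:refine}
If \eqref{eq:star} holds, then $\del_F(x)=o(|x|)$ on $\Cc$ for every elementary function $F$.
\end{prop}

\begin{proof}
We may take $F$ increasing with $F(k)\geq k$. Put $\psi(k)=2^{\sqrt k/2}$. Since $\psi(\psi(k))\geq2^k$ for large $k$, some iterate $\psi^c$ eventually exceeds $F$. Fix $\epsilon\in(0,1)$ and set $J=1+c\lceil r/\epsilon\rceil$ and $\delta=\epsilon/J$. Choose $k_J$ so that $\psi^c(k)\geq F(k)$ and $2^{\sqrt k}\geq k^2/\delta$ for $k>k_J$. Writing $L_j=F(k_j)$, choose $k_{J-1},\ldots,k_1$ in turn so that $k_j\geq L_{j+1}$ and Lemma \ref{lemma:step} holds with parameters $L_{j+1},\delta$ for all $k>k_j$.

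For large $x\in\Cc$, delete at most $\delta|x|$ relations to get a $\varphi_{L_1}$-bouquet, said to be of generation $1$. A $\varphi_{L_j}$-bouquet of generation $j<J$ is refined by the following recursive rule.
\begin{itemize}
\item[(i)] Leave alone every component of size at most $k_j$.
\item[(ii)] Divide each twin class of components of size $k>k_j$ into groups of $k$ components, deleting the fewer than $k$ left over. This gives at least $k$ groups and deletes at most a proportion $\delta$ of the class.
\item[(iii)] Apply Lemma \ref{lemma:step} to one group of the class, obtaining a $\varphi_{L_{j+1}}$-bouquet of generation $j+1$, and refine it if $j+1<J$. Copy all the resulting deletions and new hubs to the other groups of the class, by isomorphisms fixing the present hubs.
\end{itemize}
At most $2\epsilon|x|$ relations are deleted altogether. Let $H_j$ be the set of all hubs created in generations up to $j$. The sets $H_{j+c}\setminus H_j$, for $j=1,1+c,\ldots,J-c$, are disjoint. One of them therefore meets at most $\epsilon|x|$ relations. Fix this $j$ and delete those relations too. We claim that what remains is an $F$-bouquet with hubs $H_j$.

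Let $Q$ be one of its $H_j$-components. Since $Q$ is also connected outside $H_{j+c}$, it lies in a chain $P_1\supseteq\cdots\supseteq P_i$ of components of successive generations, where either $i=j+c$, or $i<j+c$ and $P_i$ was left alone. If $i\leq j$, then $Q=P_i$. Its twins in its own bouquet were also left alone, so it has at least $L_i\geq F(|Q|)$ twins.

If $i>j$, each of the groups formed from the class of $P_j$ contains a twin of $Q$, by (iii). Thus $Q$ has at least $|P_j|$ twins. When $|P_i|\leq k_i$, we have $|P_j|>k_j\geq F(k_i)\geq F(|Q|)$. Otherwise $i=j+c$ and $|P_i|>k_J$. Lemma \ref{lemma:step} gives $|P_l|\geq\psi(|P_{l+1}|)$ along the chain, so $|P_j|\geq\psi^c(|P_i|)\geq F(|Q|)$. This proves the claim, and $\del_F(x)\leq3\epsilon|x|$.
\end{proof}

The components of this bouquet may have many different sizes, and a hub of a small component may have lower degree than a blip of a large one. We therefore cannot identify the hubs by a single degree threshold. The predictor will work through all sizes in increasing order.

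\subsection{Construction of the predictor}

In this subsection vertices have names. A \emph{$p$-sample} of $x$ retains each relation independently with probability $p$. We need two tools, one to estimate local statistics and one to combine the information from different sizes.

Fix $\Delta,\ell\geq1$. A \emph{chain} from the $i$th relation is a sequence of vertices, beginning in $\dom x_i$, in which consecutive vertices lie in a common relation. Let $U_i$ be the set of vertices on chains from $i$ having at most $\ell$ vertices, all of degree at most $\Delta$. Let $A_i$ consist of $i$ and all relations meeting $U_i$. The \emph{view} from $i$ is $(i,A_i,U_i)$, recorded as a rooted multiset of relations with a distinguished set of vertices. For a finite set $\Tc$, a statistic $t(x)\in\mathbb R^{\Tc}$ is \emph{$(\Delta,\ell)$-local} if
\[
t(x)=\sum_i g(i,A_i,U_i)\quad\text{for some function $g$ with }\|g(\cdot)\|_1\leq1.
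\]
The function $g$ may depend on vertex names.

\begin{lemma}\label{lemma:local}
Let $p,\delta\in(0,1)$. There is a number $B$, depending only on $\Delta,\ell,1/p,1/\delta$ and elementary in them, such that every $(\Delta,\ell)$-local statistic has an estimator $\hat t$, based on a $p$-sample, with
\[
\Eb\|\hat t-t(x)\|_1\leq\delta|x|+B\sqrt{|\Tc|\,|x|}\quad\text{for every population }x.
\]
\end{lemma}

\begin{proof}
A \emph{pattern} in $x$ is a triple $\pi=(i,A,U)$, with $A$ a subfamily containing $i$ and $U$ a vertex set, subject to two conditions. Every member of $A$ other than $i$ meets $U$. Every vertex of $U$ lies in at most $\Delta$ members of $A$ and is reached from $i$ by a chain in $A$ with at most $\ell$ vertices, all in $U$. Both $|A|$ and $|U|$ are at most some elementary $s$. Let $D_x(\pi)$ be the number of relations outside $A$ that meet $U$, and call $\pi$ \emph{closed} if this is zero.

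Write $\pi'\leq\pi$ if $\pi'=(i,A',U')$ is a closed pattern in the population $A$ and $U'\subseteq U$. Such a $\pi'$ is determined by $U'$. Extend $g$ by zero to all patterns, and define $c$ by induction on $|U|$ through $g(\pi)=\sum_{\pi'\leq\pi}c(\pi')$. Then $\|c\|_1\leq c_0:=2^{(s+1)^2}$. The closed patterns of $x$ rooted at $i$ are exactly those below the view from $i$. Hence
\[
t(x)=\sum_{\pi\text{ in }x}c(\pi)\mathbf 1\{D_x(\pi)=0\}.
\]

In any population, the number of patterns with $D(\pi)=j$ for which a given relation belongs to $A$ or meets $U$ is at most $m_j:=(r(s+j)+1)^{2s}$. Indeed, at most $s+j$ relations meet $U$. If $U$ is nonempty, we can list it starting from a vertex of the given relation, with each new vertex lying in a relation that meets an earlier one. We then list $A$, root first, from the relations meeting $U$.

As in \cite{OSW}, let $\Lambda$ be Poisson with mean $a$ and put
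\[
w(j)=\Bigl(-\frac{1-p}{p}\Bigr)^j\Pb(\Lambda\geq j),\qquad\text{so that}\qquad|w(j)|\leq\frac{(a/p)^j}{j!}.
\]
We have $w(0)=1$, and for $j\geq1$,
\[
\Eb\,w(\mathrm{Bin}(j,p))=(1-p)^j\,\Eb\Bigl[(-1)^\Lambda\binom{j-1}{\Lambda}\Bigr]=(1-p)^je^{-a}\mathcal L_{j-1}(a).
\]
Here $\mathcal L_{j-1}$ is the Laguerre polynomial, which satisfies $|\mathcal L_{j-1}(a)|\leq e^{a/2}$ for $a\geq0$ \cite[22.14.12]{AS}. From the sample $z$, define
\[
\hat t=\sum_{\pi=(i,A,U)\text{ in }z}p^{-|A|}c(\pi)\,w(D_z(\pi)).
\]
Given that $A$ is retained, $D_z(\pi)$ is $\mathrm{Bin}(D_x(\pi),p)$. The bias therefore has norm at most $|x|c_0e^{-a/2}\sum_jm_j(1-p)^j$, which is at most $\delta|x|$ for an elementary choice of $a$. With $w(-1)=0$, adding one relation to $z$ changes $\hat t$ in $\ell^1$-norm by at most
\[
B:=p^{-s}c_0\sum_{j\geq0}m_j\bigl(|w(j)|+|w(j-1)|\bigr),
\]
an elementary quantity. By the Efron--Stein inequality, the variances of the coordinates of $\hat t$ sum to at most $B^2|x|$. The Cauchy--Schwarz inequality completes the proof.
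\end{proof}

Given $H$, write $a\oplus c$ for the union of populations $a$ and $c$, relabeled outside $H$ so as to share no vertex outside $H$.

\begin{lemma}\label{lemma:cancel}
For all populations $a,b,c,c'$,
\[
|d_H(a\oplus c,\,b\oplus c')-d_H(a,b)|\leq d_H(c,c').
\]
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to prove $d_H(a\oplus c,b\oplus c)=d_H(a,b)$. The inequality $\leq$ is clear. Relations of $c$ inside $H$ cancel, so assume there are none. Let $V=\dom c\setminus H$, with $a$ and $b$ avoiding $V$, and let $\rho$ attain the left side. Let $G$ be the finite set of relations that lie inside $H\cup V$ and meet $V$. The first return map of $\rho$ to $\Rc\setminus G$ is a bijection $\sigma$. Its first return map to $\Nb\setminus V$, extended by the identity on $V$, is a permutation $\rho'$ fixing $H$.

The functions $a+c$ and $b+c$ agree on $G$. Telescoping along the disjoint orbit segments from $e$ to $\sigma e$ gives
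\[
\sum_{e\notin G}|a(e)-b(\sigma e)|\leq d_H(a\oplus c,b\oplus c).
\]
If $a(e)$ and $b(\sigma e)$ are both positive, all vertices of $e$ outside $H$ first return to $\Nb\setminus V$ at the same time as $e$ returns, so $\sigma e=\rho'e$. Thus
\[
\sum_e\min\{a(e),b(\rho'e)\}\geq\sum_{e\notin G}\min\{a(e),b(\sigma e)\}.
\]
Since $|s-t|=s+t-2\min\{s,t\}$, the permutation $\rho'$ gives the reverse inequality.
\end{proof}

\begin{prop}\label{prop:predictor}
Fix $p,\eta\in(0,1)$. There is an elementary function $F$ and, for each $N$, a randomized procedure with the following property. Given two independent $p$-samples of any population $x$ of size $N$, it returns a population $\hat x$ of size at most $N$ which can be coupled with a random subpopulation $Y$ of $x$ so that
\begin{equation}\label{eq:guarantee}
\Eb\,d(\hat x,Y)\leq26\eta N\qquad\text{and}\qquad\Eb(N-|Y|)\leq3\eta N+\frac{3r}{\eta}\del_F(x).
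\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: frequent kernels.} For $1\leq k\leq N$, let $H_k$ be the set of vertices of degree more than $2k$ in the first sample. These sets decrease with $k$. For a threshold $\lambda_k>2k$ to be fixed in Step 3, let $\Sc_k$ consist of the sets $S\subseteq H_k$ that are contained in $\dom A$ for at least $\lambda_k$ nonempty subfamilies $A$ of the first sample which are connected outside $H_k$ and have size at most $k$. There are at most $N(2rk^2+1)^k$ such subfamilies, so
\begin{equation}\label{eq:kernels}
|\Sc_k|\leq2^{rk}(2rk^2+1)^kN/\lambda_k.
\end{equation}
Until Step 5 we condition on the first sample.

\emph{Step 2: a local covering process.} We define a process on an arbitrary population $y$ of size at most $N$, adapting the greedy partition of \cite{HKNO}. A \emph{$k$-candidate} is a nonempty subfamily $A$ of size at most $k$, connected outside $H_k$, such that $\dom A\cap H_k\in\Sc_k$ and every vertex of $\dom A\setminus H_k$ has degree at most $2k$ in $y$. Its \emph{closure} consists of $A$ and all relations of $y$ meeting $\dom A\setminus H_k$. Each closure meets the closures of at most $b_k$ $k$-candidates, its own included, where $b_k$ is elementary and depends only on $k$.

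Each relation is \emph{free}, \emph{covered} or \emph{deleted}, and initially all are free. The \emph{boundary} of $A$ is the set of undeleted relations in its closure but not in $A$. Call $A$ \emph{eligible} if it contains no deleted relation, contains $j\geq1$ free relations, and has boundary of size at most $\eta j$. To \emph{take} $A$ is to cover all its relations and delete its boundary.

The process has stages $k=1,\ldots,N$, and stage $k$ has $\lceil k2^{b_k}/\eta\rceil$ rounds. In each round, every $k$-candidate is activated by an independent fair coin. An active eligible candidate is taken if its closure meets that of no other active candidate. A relation passes from free to covered at most once, so at most $\eta N$ relations are ever deleted. Let $Y(y)$ be the family covered at the end.

When $A$ is taken in stage $k$, it becomes an $H_k$-component of the undeleted population and has no free relation. The closure of any later eligible $k$-candidate is therefore disjoint from $A$. It follows that the families taken in stage $k$ are disjoint and are still $H_k$-components of the undeleted population when that stage ends.

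\emph{Step 3: the estimator.} In each family taken in stage $k$, mark the relations that were covered before that stage. Its \emph{type} is its marked isomorphism class under relabelings fixing $H_k$. The set $\Tc_k$ of possible types has size at most $|\Sc_k|$ times an elementary function of $k$. Let $\tau_k(y)\in\mathbb R^{\Tc_k}$ count the families taken in stage $k$ by type, and let $t_k(y)$ be its expectation over the coins.

Join two relations when they share a vertex of degree at most $2k$ in $y$. This graph has degree at most $2rk$. In each round of stages $1,\ldots,k$, the new state of a relation depends only on the structure, states and coins within distance $O(k)$ in this graph. The number of these rounds is elementary. Assigning to each relation of a taken family $A$ the weight $1/|A|$ in the coordinate of its type, we see that $t_k$ is $(2k,\ell_k)$-local with $\ell_k$ elementary. For the same reason each coin has elementary influence on $\tau_k$, and the number of relevant coins is at most $N$ times an elementary function of $k$. Lemma \ref{lemma:local}, applied to the second sample, and the Efron--Stein inequality now give
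\[
\Eb\|\hat t_k-t_k(x)\|_1\leq\frac{\eta N}{k^3}+B_k\sqrt{|\Tc_k|N},\qquad
\Eb\|\tau_k(y)-t_k(y)\|_1\leq B_k\sqrt{|\Tc_k|N}.
\]
The number $B_k$ is elementary and depends only on $k,p,\eta$; in particular it does not depend on any threshold $\lambda_j$. By \eqref{eq:kernels}, we can choose an elementary integer $\lambda_k>2k$ so that $B_k\sqrt{|\Tc_k|N}\leq\eta N/k^3$ always.

Among populations $y$ of size at most $N$, choose one minimizing $\sum_kk\|t_k(y)-\hat t_k\|_1$. Only finitely many values occur, because $H_1$ is finite. Run the process on $y$ with fresh coins and return $\hat x=Y(y)$. For the coupling, run it independently on $x$ and put $Y=Y(x)$. Since $x$ competes in the minimization and $\sum k^{-2}\leq2$,
\begin{equation}\label{eq:counts}
\sum_kk\,\Eb\|\tau_k(x)-\tau_k(y)\|_1\leq(2\cdot4+2+2)\eta N=12\eta N.
\end{equation}

\emph{Step 4: comparison.} In the process on $x$, let $Y_k$ be the family covered after stage $k$, with $Y_0$ empty. Let $D_k$ be the family deleted in that stage and $Z_k$ the union of the families taken. Put $Z_k^-=Z_k\cap Y_{k-1}$ and $W_k=Y_k\setminus Z_k$. By Step 2, relative to $H_k$,
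\[
Y_k=W_k\oplus Z_k\qquad\text{and}\qquad Y_{k-1}\setminus D_k=W_k\oplus Z_k^-.
\]
Use primes for the process on $y$. Matching families of equal type shows that both $d_{H_k}(Z_k,Z_k')$ and $d_{H_k}(Z_k^-,(Z_k^-)')$ are at most $k\|\tau_k(x)-\tau_k(y)\|_1$. Two applications of Lemma \ref{lemma:cancel} give
\[
d_{H_k}(Y_k,Y_k')\leq d_{H_k}(Y_{k-1},Y_{k-1}')+|D_k|+|D_k'|+2k\|\tau_k(x)-\tau_k(y)\|_1.
\]
As $d\leq d_{H_{k+1}}\leq d_{H_k}$, we may sum over $k$. With \eqref{eq:counts}, this yields $\Eb\,d(Y,\hat x)\leq2\eta N+24\eta N$.

\emph{Step 5: coverage.} Put $F(k)=8\lambda_k/(\eta p^k)$, and let $x'$ be an $F$-bouquet obtained by deleting $\del_F(x)$ relations. For a component $P$ of $x'$, let $\nu(P)$ count the pairs consisting of a blip of $P$ and a relation of $x\setminus x'$ containing it. Then $\sum_P\nu(P)\leq r\del_F(x)$. Call $P$ \emph{clean} if $\nu(P)\leq|P|$. The components that are not clean, together with the twin classes in which fewer than half the members are clean, contain at most $2\sum_P\nu(P)$ relations.

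Let $P$ be any other component, and let $k=|P|$. It has at least $F(k)/2$ clean twins. Their blips have degree at most $2k$ in $x$ and so lie outside $H_k$. By Chebyshev's inequality, with probability at least $1-\eta$ the first sample contains at least $\lambda_k$ of these twins in full. On this event the kernel of $P$ lies in $H_k$, and all its subsets belong to $\Sc_k$.

At any time in stage $k$, the $H_k$-components of the undeleted part of $P$ are then $k$-candidates, and their boundaries have total size at most $\nu(P)$. If $P$ has more than $\nu(P)/\eta$ free relations, one of these candidates is eligible. It is taken in the next round with probability at least $2^{-b_k}$, which reduces the number of free relations in $P$. The expected number of rounds that begin with more than $\nu(P)/\eta$ free relations in $P$ is therefore at most $k2^{b_k}$. By Markov's inequality, the probability that so many remain after stage $k$ is at most $\eta$.

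The expected number of free relations at the end is thus at most
\[
\del_F(x)+2\eta N+\sum_P\max\{2,1/\eta\}\,\nu(P)\leq2\eta N+\frac{3r}{\eta}\del_F(x).
\]
Here the first term accounts for $x\setminus x'$, and each $\nu(P)$ is used once, with coefficient $2$ or $1/\eta$. Adding the at most $\eta N$ deleted relations proves \eqref{eq:guarantee}.
\end{proof}

\begin{rmk}[Unlabeled observations]\label{rmk:simulate}
Let $\Xbf$ be relationally exchangeable of size $N$, and let $n=\lfloor pN\rfloor$. Two independent $(p/3)$-samples can be simulated from $\Xbf_{[n]}$. Give the observed vertices distinct names chosen uniformly from $\{1,\ldots,rN\}$, which has the same law as naming the whole population at random beforehand. Draw two independent random subsets of $\{1,\ldots,N\}$, each retaining indices with probability $p/3$. If their union has at most $n$ elements, identify it with an initial segment of the indices. Since the population is listed in uniformly random order, this produces the required samples, except on the observable event that the union is too large. The probability of that event tends to zero.
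\end{rmk}

\subsection{Extrapolation theorem}\label{section:theorem}

We can now assemble the characterization.

\begin{thm}\label{thm:main}
For any class $\Cc$, the following are equivalent.
\begin{itemize}
\item[(a)] For every $p\in(0,1)$ there are predictors $\widehat X$ based on $\Xbf_{[\lfloor pN\rfloor]}$ with $\Eb\,d(\widehat X,\Xbf)=o(N)$, uniformly over relationally exchangeable $\Xbf$ of size $N$ with values in $\Cc$.
\item[(b)] For some $p\in(0,1)$ there are predictors $\widehat X$ based on $\Xbf_{[\lfloor pN\rfloor]}$ and on $f$ with $\Eb\,d(\widehat X,\Xbf_{[N]})=o(N)$, uniformly over $\Xbf\sim\varepsilon_f$, $f\in\FC$.
\item[(c)] Independent $\Xbf,\Xbf'\sim\varepsilon_f$ satisfy $\Eb\,d(\Xbf_{[N]},\Xbf'_{[N]})=o(N)$, uniformly over $f\in\FC$.
\item[(d)] For every $\kappa>0$ there are estimators $\hat f$ based on $\lceil\kappa m\rceil$ draws with $\Eb\,d(\hat f,f)\to0$ as $m\to\infty$, uniformly over $f\in\FC$ with no blips and at most $m$ atoms.
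\item[(d$'$)] The statement in {\rm(d)} holds for some $\kappa>0$.
\item[(e)] Every $x\in\Cc$ is within distance $o(|x|)$ of a population $y$ whose automorphism group has $o(|x|)$ orbits on $\supp y$.
\item[(f)] For every constant $L\geq1$, $\del_L(x)=o(|x|)$ on $\Cc$.
\end{itemize}
\end{thm}

\begin{proof}
Condition \eqref{eq:star} clearly implies (f). In an $L$-bouquet, twins can be exchanged by automorphisms. A twin class of components of size $k$ contains at least $Lk$ relations and contributes at most $k$ orbits. Letting $L$ grow slowly shows that (f) implies (e). By Proposition \ref{prop:necessary}, each of (e) and (b) implies \eqref{eq:star}.

Assume \eqref{eq:star}. Apply Proposition \ref{prop:predictor} to the samples of Remark \ref{rmk:simulate}, returning the empty population if the simulation fails. By Proposition \ref{prop:refine}, the expected loss is at most $29\eta N+o(N)$. Letting $\eta$ decrease slowly gives (a).

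Assume (a). Let $\Xbf''$ be formed from the first $\lfloor pN\rfloor$ draws of $\Xbf$ and the later draws of $\Xbf'$. Then $\Xbf''\sim\varepsilon_f$, and one prediction is within expected distance $o(N)$ of both $\Xbf_{[N]}$ and $\Xbf''_{[N]}$. Also $d(\Xbf''_{[N]},\Xbf'_{[N]})\leq2pN$. As $p$ is arbitrary, (c) follows. In turn (c) gives (b), with an independent sample from $\varepsilon_f$ as the prediction.

Assume (a) again, and let $f$ be as in (d). For small $\delta>0$ and $N=\lceil m/\delta^2\rceil$, the empirical distribution of $N$ draws is within expected $\ell^1$-distance $\sqrt{m/N}\leq\delta$ of $f$. Taking $p=\kappa\delta^2/2$ and $\hat f=\widehat X/N$ gives expected loss at most $\delta+o(1)$ from at most $\kappa m$ draws. This proves (d), which implies (d$'$).

Finally assume (d$'$), and take $p\in(1-e^{-\kappa},1)$. Draw $\lceil\kappa N\rceil$ indices uniformly from $\{1,\ldots,N\}$ with replacement. With probability tending to one, at most $\lfloor pN\rfloor$ are distinct. Renumbering them in order of appearance, we can then use $\Xbf_{[\lfloor pN\rfloor]}$ to simulate independent draws from the empirical distribution of $\Xbf_{[N]}$. That distribution belongs to $\FC$ and has at most $N$ atoms. Returning $N\hat f$, or the empty population if the simulation fails, proves (b).
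\end{proof}

Call $\Cc$ \emph{extrapolable} when these conditions hold. The statistician need not know whether the population belongs to such a class, because the first bound in \eqref{eq:guarantee} holds for all populations. The procedure always reconstructs a part of the population, and the size of its output shows how large that part is.

\begin{thm}\label{thm:honest}
For every $p,\delta\in(0,1)$ there is a procedure which, given $N$ and $\Xbf_{[\lfloor pN\rfloor]}$, returns a population $\widehat X$ and a radius $\hat\epsilon$ such that
\[
\Pb\bigl(d(\widehat X,\Xbf)\leq\hat\epsilon N\bigr)\geq1-\delta
\]
for every relationally exchangeable $\Xbf$ of size $N$. For every extrapolable class $\Cc$, $\Eb\,\hat\epsilon\to0$ as $N\to\infty$, uniformly over such $\Xbf$ with values in $\Cc$.
\end{thm}

\begin{proof}
If the simulation in Remark \ref{rmk:simulate} fails, return the empty population and $\hat\epsilon=1$. Otherwise apply Proposition \ref{prop:predictor} with $\eta_j=\delta4^{-j}/26$ for $j=1,\ldots,N$, obtaining outputs $\hat x_j$ coupled with subpopulations $Y^j$. Put $\epsilon_j=1-|\hat x_j|/N+2^{1-j}$, and return the pair $(\hat x_j,\epsilon_j)$ with least $\epsilon_j$.

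By Markov's inequality, outside an event of probability at most $\delta$ we have $d(\hat x_j,Y^j)\leq2^{-j}N$ for all $j$. In that case
\[
d(\hat x_j,\Xbf)\leq d(\hat x_j,Y^j)+N-|Y^j|\leq2d(\hat x_j,Y^j)+N-|\hat x_j|\leq\epsilon_jN.
\]
On an extrapolable class, \eqref{eq:guarantee} and Proposition \ref{prop:refine} give $\Eb\,\hat\epsilon\leq2^{1-j}+29\eta_j+o(1)$ for each fixed $j$.
\end{proof}

\subsection{Special cases}

When the relations are singletons, a population is a partition. Blocks of equal size can be exchanged, and a partition of $N$ has at most $\sqrt{2N}$ distinct block sizes. Condition (e) therefore holds with no modification of the population. This recovers the qualitative content of \cite{VV1}, and explains why the species problem needs no assumptions.

The class of networks supported on graphs of maximum degree three is not extrapolable. In a simple cubic graph with $N$ edges, any $4$-bouquet has empty kernels, since a kernel vertex has degree at least four. Its connected components thus have at most $N/4$ edges. If the graph is an expander, this requires the deletion of a fixed proportion of the edges, so (f) fails. Replacing each edge $uv$ by a path $(u,o,v)$ through one fixed vertex $o$ gives the same conclusion for paths of length two in a star. So the routes through a tree can be impossible to extrapolate, although the edges of a tree, as we now show, are not.

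The \emph{incidence graph} of $x$ is the bipartite graph joining each element of $\supp x$ to its vertices. A family of graphs has \emph{strongly sublinear separators} if, for some $\gamma>0$, every subgraph with $n$ nodes of a member can be split into components of at most $2n/3$ nodes by removing $O(n^{1-\gamma})$ nodes. We use two known consequences.
\begin{itemize}
\item[(S1)] For every $\delta>0$, removing $\delta n$ nodes from such a subgraph leaves components whose size is bounded in terms of $\delta$. This follows by repeated separation, as in \cite{LT}.
\item[(S2)] For every $s$ there is a $c$ such that any simple graph obtained from a member by contracting disjoint connected subgraphs of radius at most $s$ and passing to a subgraph has a node of degree at most $c$ \cite{DN}.
\end{itemize}

\begin{prop}\label{prop:separators}
If the incidence graphs of the members of $\Cc$ have strongly sublinear separators, then $\Cc$ is extrapolable.
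\end{prop}

\begin{proof}
We verify (f). Fix $L$ and $\epsilon$, and let $1=D_1<D_2<\cdots$ grow sufficiently fast. For $x\in\Cc$ of size $N$, there is a $j\leq\lceil r/\epsilon\rceil$ such that at most $\epsilon N$ relations meet a vertex of degree in $(D_j,D_{j+1}]$. Delete them. Let $H$ be the set of vertices whose degree in $x$ exceeds $D_{j+1}$, so that $|H|\leq rN/D_{j+1}$.

Remove $H$ and the relations inside $H$ from the remaining incidence graph. At most $(r+1)N$ nodes are left, and each accounts for at most $D_j$ relations counted with multiplicity. By (S1), deleting another $\epsilon N$ relations leaves $H$-components of size at most some $k$ depending only on $D_j$ and $\epsilon$.

We count the kernels by a standard argument; compare \cite{Gajarsky}. Choose one component for each kernel and consider them in turn. Whenever a kernel has two vertices not yet joined, join them by contracting that component into one of the two. The resulting graph on $H$ and all its subgraphs satisfy (S2), with $c$ depending on $k$. It therefore has at most $c|H|$ edges and $2^c|H|+1$ cliques. Each kernel either created an edge or is a clique.

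The number of twin classes with a given kernel is bounded in terms of $k$. Deleting those with fewer than $L$ members thus costs $O_{k,L}(rN/D_{j+1}+1)$. If $D_{j+1}$ is large enough in terms of $D_j,\epsilon,L$, this is at most $\epsilon N+O(1)$. Hence $\del_L(x)\leq3\epsilon N+O(1)$.
\end{proof}

By the separator theorem of \cite{AST}, Proposition \ref{prop:separators} applies to networks supported on forests, on planar graphs, or on graphs excluding any fixed minor, with arbitrary degrees and multiplicities. It also applies to paths and ego networks of bounded size in planar graphs of bounded degree. There a weighted planar separator, together with the boundedly many distinct relations through each of its vertices, separates the incidence graph.

\section{Concluding}

The representation in \cite{CD} treats partitions, edges, paths and ego networks alike. Theorem \ref{thm:main} shows where their statistical behavior separates. Forgetting vertex names makes extrapolation possible precisely when the structures in the model have enough approximate symmetry to absorb sampling fluctuations. If they do, a vanishing fraction of the relations suffices. If they do not, neither knowledge of $f$ nor a sample of ninety-nine percent removes the worst-case error. As in Vapnik--Chervonenkis theory, one combinatorial condition governs both learnability and a uniform law of large numbers, here condition (c).

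The result concerns the whole structure, and particular statistics may remain estimable when its conditions fail; Lemma \ref{lemma:local} supplies many. It is also qualitative. Our bounds involve towers of exponentials, the predictor searches over all populations of size at most $N$, and we make no claim of efficiency. Finally, the bound on the size of a relation is used throughout, so models with arbitrarily large collaborations or arbitrarily long paths are not covered.

\end{document}
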